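# From One Method of Indifference to Another

Claude

*Autonomous unpublished manuscript*

## Abstract

Bacchus, Grove, Halpern and Koller compared three ways of deriving degrees of belief from statistics: random worlds, random structures and random propensities. They observed that adding an ordering of the individuals turns the first into the third, and that a vocabulary growing with the domain turns the second into the first. We determine which such reductions are possible when one may add only a fixed sentence about finitely many unary predicates, and define the old predicates from the new. Our language has approximate comparisons of proportions and no equality between individuals.

Exactly two of the six conceivable reductions exist. Random propensities simulates each of the other methods on every knowledge base, and neither of those simulates any method but itself. Moreover, for a sample of given relative size that the added sentence does not mention, random worlds adopts the sample frequency for at most finitely many frequencies. Approximation is possible: on a single interval statistic, the least error with which a sentence of size $L$ lets random worlds imitate the other methods is $2^{-2^{\Theta(L)}}$.

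## 1 Introduction

Suppose an agent knows only that between 20% and 40% of the people in a town are tall, and is asked whether Ann, who lives there, is tall. The three methods of (BGHK92) disagree. Random worlds answers 0.4, the permitted value of greatest entropy. Random structures and random propensities answer 0.3, the midpoint.

Perhaps the disagreement reflects only background knowledge that one method assumes tacitly and another must be told. Two observations in Section 4 of (BGHK92) support this view. If the agent is told that the tall people are those above a cutoff in an ordering, random worlds becomes random propensities. If a domain of size $N$ is described by $3\log N$ unary predicates, random structures becomes essentially random worlds.

Both observations leave the fixed unary language in which the methods are characterized. The first needs a binary relation, and the second needs unboundedly many predicates. Can they be improved to stay inside that language? We allow any finite number of new unary predicates and constants, and any sentence about them, including nested and nonlinear statistics. After Carnap (Car52), we call this sentence a *postulate*. There are three findings.

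**Simulation:** Random propensities can be made to reproduce the random-structures prior exactly, and the random-worlds prior up to a factor $1+O(1/N)$ at every world. These constructions define the original predicates by formulas in the new ones.

**Separation:** No other simulation exists. Whatever the postulate, random worlds can answer the question about Ann only with an endpoint, unless the interval meets a certain finite set. Whatever the postulate, there are intervals in every region on which random structures can answer only with an interior point.

**Approximation:** On such interval questions, random worlds can approach the midpoint with an error doubly exponentially small in the size of the postulate, and no smaller.

The closest earlier work is the pair of reductions just described. The failure of random worlds to learn from samples is discussed in (BGHK96), which leaves open whether a different representation could repair it. Proposition 4 rules out every postulate of our language that does not name the sample. The concentration of random worlds near points of maximum entropy comes from (PV89; GHK94). Priors of the propensity type are studied further in (KH96). The behavior of a single inference procedure under changes of representation is the subject of (HK04). We know of no earlier lower bound for translating one of the three methods into another.

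One step uses Ax's theorem (Ax71) to exclude a curve of maxima. This technique has been used for Gaussian mixtures in (AR26; Oku26), and the latter credits it to Wang.

## 2 Methods and Translations

We use the unary statistical language of (GHK94). A vocabulary is a finite set of unary predicates, and constants are freely available. There is no equality between individuals. Proportion expressions are built by addition and multiplication from rationals and terms $\|\psi\|_{\bar x}$ and $\|\psi\mid\chi\|_{\bar x}$. Formulas are built from atomic formulas and comparisons $\zeta\preceq\zeta'$ by connectives and quantifiers, with arbitrary nesting.

At tolerance $\tau>0$, the comparison $\zeta\preceq\zeta'$ means $\zeta\le\zeta'+\tau$. It counts as true if one of its terms conditions on an empty set. We write $\approx$ for comparison in both directions, $\zeta\in[\alpha,\beta]$ for $\alpha\preceq\zeta\wedge\zeta\preceq\beta$, and $\oplus$ for exclusive or. Approximate comparison is the reading intended in (BGHK92, footnote 1).

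A vocabulary of $k$ predicates has $K=2^k$ *atoms*, or complete descriptions of an individual. Consider an interpretation of the predicates on $\{1,\dots,N\}$ in which $n_a$ individuals satisfy atom $a$ and $e_i$ satisfy the $i$th predicate. Its probability is

- $K^{-N}$ under random worlds ($w$);
- proportional to $\prod_a n_a!$ under random structures ($s$);
- $\prod_i e_i!\,(N-e_i)!/(N+1)!$ under random propensities ($p$).

Equivalently, under random propensities each predicate independently draws a uniform bias from $[0,1]$, and then holds of each individual independently with that bias. Under all three methods, constants denote independent uniform individuals.

Conditioning gives $\Pr^{m,\tau}_N(\varphi\mid KB)$ for a method $m$. The degree of belief $\Pr^m_\infty(\varphi\mid KB)$ is the common limit, as $\tau\to0$, of the lower and upper limits in $N$, when there is one. It is undefined unless, for all small $\tau$, the knowledge base has models of all large sizes. In (GHK94) different comparisons may have different tolerances. A limit in that sense is also a limit in ours, so our lower bounds apply there too.

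A *translation* of a vocabulary $\Phi=\{P_1,\dots,P_k\}$ consists of a vocabulary $\Psi$, a postulate $\theta$ over $\Psi$, and Boolean combinations $\psi_1(x),\dots,\psi_k(x)$ of the predicates of $\Psi$. The constants in $\theta$ are used nowhere else. Let $\varphi^*$ be the result of replacing each $P_i$ in $\varphi$ by $\psi_i$. Merely adding knowledge is the special case $\psi_i=P_i$.

Method $m$ *simulates* method $m'$ if every $\Phi$ has a translation such that

$$\Pr\nolimits^m_\infty(\varphi^*\mid\theta\wedge KB^*)=\Pr\nolimits^{m'}_\infty(\varphi\mid KB)$$

for all sentences $\varphi,KB$ over $\Phi$ for which the right side exists. The left side is computed over $\Psi$ and the right side over $\Phi$. Translations compose, so simulation is transitive.

**Theorem:** *In this language, for distinct $m,m'\in\{w,s,p\}$, method $m$ simulates $m'$ if and only if $m$ is random propensities.*

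Below, $H$ is Shannon entropy and $h$ is binary entropy, both with natural logarithms.

## 3 Understanding the Simulations

**1) Random structures:** We begin with the classical stick-breaking construction. It gives the wrong prior, but a first-order postulate corrects it exactly.

**Proposition 1:** *Every $\Phi$ has a translation with a first-order postulate $\theta$ such that, for every $N$, random propensities conditioned on $\theta$ induces the random-structures prior on $\Phi$.*

*Proof.* Number the atoms of $\Phi$ from 1 to $K$. For $j<K$ take new predicates $R_j,Z_j$ and a constant $c_j$. Assign an individual to the first atom $j$ for which it satisfies $R_j$, and to atom $K$ if there is none. This defines the $\psi_i$.

Fix an assignment with counts $n_1,\dots,n_K$, and put $m_j=n_j+\dots+n_K$. The assignment prescribes $R_j$ on $m_j$ individuals, of whom $n_j$ must satisfy it. By the beta integral, its probability is

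$$\prod_{j<K}\frac{n_j!\,m_{j+1}!}{(m_j+1)!}=\frac{\prod_j n_j!}{N!}\prod_{j<K}\frac1{m_j+1}.$$

Let $\theta$ be the conjunction, over $j<K$, of

$$\big(\neg R_1(c_j)\wedge\dots\wedge\neg R_{j-1}(c_j)\big)\ \vee\ \forall x\,Z_j(x).$$

Given the $R$'s, these conjuncts are independent. The $j$th holds with probability

$$1-\Big(1-\frac{m_j}N\Big)\frac N{N+1}=\frac{m_j+1}{N+1}.$$

So the probability of the assignment given $\theta$ is proportional to $\prod_j n_j!$. ∎

**2) Random worlds:** Here we need fair coins. Asserting $\|A\|\approx\frac12$ leaves a bias of up to $\tau$, which can change the probability of a world exponentially. We use a constraint that makes any bias costly, and then take a parity. The last step is the usual Fourier bound for a random walk on a group (Dia88).

**Proposition 2:** *Every $\Phi$ has a translation such that, for each $\tau\le1/12$, random propensities conditioned on $\theta$ gives every interpretation of $\Phi$ probability $K^{-N}(1+O(1/N))$, uniformly over interpretations.*

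*Proof.* Let $\theta_0(A,B)$ be

$$\|A\oplus B\|+8\big(\|A\|-\tfrac12\big)^2+8\big(\|B\|-\tfrac12\big)^2\preceq\tfrac14 .$$

Write $u,a,b$ for the three proportions. Put $D=(a-\frac12)^2+(b-\frac12)^2$ and $u_0=\frac14+\tau\le\frac13$. Let $\mu$ be the distribution of the set $A$ given $\theta_0$.

We have $\binom N{aN}\ge e^{Nh(a)}/(N+1)$ and $\log2-h(a)\le4(a-\frac12)^2$. Hence a pair $(A,B)$ has prior probability at most $4^{-N}e^{4ND}$. If it satisfies $\theta_0$, then concavity and $h'(u_0)\ge\log2$ give $h(u)\le h(u_0)-5D$. For fixed $A$ and $u$ there are at most $e^{Nh(u)}$ sets $B$. Summing over $u$ and $b$,

$$\Pr(A,\theta_0)\le(N+1)^2\,4^{-N}e^{Nh(u_0)}e^{-N(a-1/2)^2}.$$

To bound $\Pr(\theta_0)$ from below, put $\lfloor u_0N/2\rfloor-1$ individuals in each of $A\setminus B$ and $B\setminus A$. Divide the rest as evenly as possible between the other two atoms. For large $N$ this satisfies $\theta_0$. There are $\Omega(N^{-4}2^Ne^{Nh(u_0)})$ such pairs, each with prior probability at least $(N+1)^{-2}4^{-N}$. Therefore, for large $N$,

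$$\mu(A)\le N^9\,2^{-N}e^{-N(a-1/2)^2}.\tag{1}$$

By symmetry, $\mathbb E_\mu(-1)^{|A\cap X|}$ depends only on $j=|X|$. Call it $\hat\mu_j$. Parseval's identity and (1) give $\binom Nj\hat\mu_j^2\le N^9$. For large $N$ and $19\le j\le N-19$ we have $\binom Nj\ge N^{18}$, so

$$|\hat\mu_j|\le\binom Nj^{-1/4}.$$

Now let $1\le j\le18$. Given $|A|$, comparison with sampling with replacement shows that the expectation of $(-1)^{|A\cap X|}$ is $(1-2a)^j+O(1/N)$. Complementing $X$ only multiplies this by $(-1)^{|A|}$. By (1), $|a-\frac12|>N^{-1/3}$ has probability at most $N^9e^{-N^{1/3}}$. So $\hat\mu_j$ and $\hat\mu_{N-j}$ are $O(N^{-1/3})$. Together these bounds give

$$\sum_{0<j<N}\binom Nj|\hat\mu_j|^{60}=O(1/N).$$

Translate a predicate $P$ by $A_0\oplus A_1\oplus\dots\oplus A_{60}$, with postulate $\bigwedge_{i=1}^{60}\theta_0(A_i,B_i)$. The $A_i$ remain independent after conditioning, so their Fourier coefficients multiply. The size of the unconstrained set $A_0$ is uniform on $\{0,\dots,N\}$, so its coefficient at $j=N$ is at most $1/(N+1)$ in absolute value. By Fourier inversion, every denotation of $P$ has probability $2^{-N}(1+O(1/N))$. Use a disjoint copy of this construction for each predicate of $\Phi$. ∎

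A uniform relative error survives conditioning on any event, however unlikely. Propositions 1 and 2 therefore prove the positive half of the theorem.

## 4 Understanding the Obstacles

### 4.1 The Geometry of a Postulate

A *weighted world* is a finite structure whose individuals have positive weights summing to one. Proportions are computed with product weights. Since there is no equality, induction on formulas shows that truth depends only on $\tau$, the vector $p$ of atom weights, and the atoms of the constants and free variables.

Fix a sentence $\theta$. A *case* $\sigma=(F,\kappa)$ specifies the set $F$ of nonempty atoms and an atom $\kappa(c)\in F$ for each constant of $\theta$. Let $\Delta_F$ be the set of distributions with support exactly $F$. Let $T_\sigma\subseteq\Delta_F\times(0,1)$ be the set of $(p,\tau)$ at which $\theta$ holds in case $\sigma$, and let $T^\tau_\sigma$ be its slice at $\tau$. Define the compact set

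$$S(\theta)=\Big\{p:(p,0)\in\overline{\textstyle\bigcup_\sigma T_\sigma}\Big\},$$

and let $M(\theta)$ be the set of maximizers of $H$ on it. The *size* of $\theta$ is its number of symbols plus the number of predicates in its vocabulary.

The next two lemmas are versions of facts from (GHK94), with a size bound added.

**Lemma 1:** *Let $\theta$ have size $L$.*

*(a) The $T_\sigma$ are semialgebraic, and are described by $2^{2^{O(L)}}$ polynomials of degree at most $L+1$.*

*(b) For all small $\tau$, each $T^\tau_\sigma$ lies in the closure of its interior in $\Delta_F$.*

*(c) The distance from any $p\in S(\theta)$ to $\bigcup_\sigma T^\tau_\sigma$ tends to 0 with $\tau$.*

*Proof.* (a) Fix one of the at most $2^KK^L$ cases, where $K\le2^L$. Process the comparisons from the inside out. Suppose the truth table of the earlier comparisons, under all assignments of atoms to variables, is fixed. Under each of at most $K^L$ assignments, the next comparison is either automatically true or has the form $f(p)\le\tau$. Here $f$ is a ratio of polynomials of degree at most $L$, with denominator positive on $\Delta_F$.

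A family of $s\ge2$ polynomials of degree at most $d$ in $n$ variables has $(sd)^{O(n)}$ sign patterns (PR93). So each of the at most $L$ steps multiplies the number of possible truth tables by $2^{2^{O(L)}}$.

(b) Take a nonempty set $J$ of the functions $f$, and put $f_J=\max_{f\in J}f$. Each local minimum value of $f_J$ is its minimum on some member of a countable base of open sets. These values form a countable semialgebraic set, which is finite. Let $\tau$ be smaller than all the positive ones, for all $J$.

Given $p\in T^\tau_\sigma$, put $J=\{f:f(p)\le\tau\}$. Arbitrarily near $p$ there are points where every $f\in J$ is strictly below $\tau$ and every other $f$ is strictly above it. These are interior points of $T^\tau_\sigma$.

(c) The distance, taken to be 2 when the union is empty, is a semialgebraic function of $\tau$. It therefore has a limit at 0, and its lower limit is 0. ∎

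An open subset of $\Delta_F$ contains vectors with denominator $N$ for all large $N$. So $S(\theta)\ne\emptyset$ exactly when, for all small $\tau$, the sentence has models of all large sizes. We then call $\theta$ *consistent*.

From now on, fix a Boolean combination $\psi(x)$ of predicates and a constant $c$ not in $\theta$. Let $\pi(p)$ be the total weight of the atoms satisfying $\psi$.

**Lemma 2:** *Let $\theta$ be consistent. If $\Pr^w_\infty(\psi(c)\mid\theta)$ exists, it lies between the least and greatest values of $\pi$ on $M(\theta)$. It exists if these coincide.*

*Proof.* Let $H^*$ be the maximum entropy and $U$ an open neighborhood of $M(\theta)$. By compactness there is $\varepsilon>0$ such that $H\le H^*-2\varepsilon$ on every $T^\tau_\sigma\setminus U$, for all small $\tau$. By Lemma 1, for all small $\tau$ some $T^\tau_\sigma$ contains a nonempty open set on which $H>H^*-\varepsilon$.

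A case and a vector $p\in\Delta_F$ with denominator $N$ account for $e^{NH(p)+O(\log N)}$ worlds, and there are polynomially many such pairs. So, given $\theta$, the probability that $p\in U$ tends to 1. Finally, given $p$, the probability of $\psi(c)$ is $\pi(p)$. ∎

### 4.2 The Limits of Random Worlds

To imitate the other methods, a postulate would have to make a continuum of values of $\pi$ tie in entropy. Strict concavity does not exclude this, because $S(\theta)$ need not be convex. We use two published results.

- The real exponential field is o-minimal (Wil96). Thus its definable sets admit $C^1$ cell decompositions (Dri98), and the germs at $0^+$ of its definable functions form an ordered differential field with constants $\mathbb R$.
- Suppose $\ell_1,\dots,\ell_d$ are such germs, $d\ge1$, and no nontrivial rational combination of them is constant. Then $\mathbb R(\ell_1,\dots,\ell_d,e^{\ell_1},\dots,e^{\ell_d})$ has transcendence degree at least $d+1$ over $\mathbb R$ (Ax71, Theorem 3).

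**Lemma 3:** *Entropy has finitely many maximizers on any compact semialgebraic set $S$ of distributions.*

*Proof.* The set of maximizers is definable. If it is infinite, it contains an injective definable curve $p(t)$, for small $t>0$, with constant support. Drop the zero coordinates, leaving $p_1,\dots,p_n$, and put $\ell_i=\log p_i$. Let

$$\Lambda=\{m\in\mathbb Z^n:m\cdot\ell\text{ is a constant germ}\}$$

have rank $n-d$. Then $d\ge1$, and some $d$ of the $\ell_i$ are rationally independent modulo constants. By Ax's theorem, $\mathbb R(p,\ell)$ has transcendence degree at least $d+1$.

Let $V\subseteq S$ be a semialgebraic set of least dimension $e$ that contains $p(t)$ for all small $t$. By intersecting with further semialgebraic sets, we may assume that all points $q\in V$ have the same support and that $\prod_i q_i^{m_i}$ is constant on $V$ for $m\in\Lambda$. By passing to a cell, we may assume that $V$ is a $C^1$ manifold with a semialgebraic tangent frame $v^1,\dots,v^e$.

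Let $\mathbb F$ be the field of germs algebraic over $\mathbb R(p)$. Its transcendence degree is at most $e$, the dimension of the Zariski closure of $V$. Along the curve, each $v^j$ belongs to $\mathbb F^n$ and satisfies

$$\sum_i v^j_i=0,\qquad \sum_i\frac{m_iv^j_i}{p_i}=0\quad(m\in\Lambda),\qquad\sum_i v^j_i\ell_i=0.$$

The first two equations come from differentiating functions that are constant on $V$. The third follows from the first, because $p(t)$ maximizes $H$ on $V$.

Since $\mathbb F$ is ordered, the form $\sum_i a_ib_i/p_i$ is positive definite on $\mathbb F^n$. The $v^j$ are orthogonal to $\Lambda$ for this form. So the $v^j$ and a basis of $\Lambda$ are together linearly independent.

Hence $\ell$ satisfies $e+n-d$ independent affine equations over $\mathbb F$, and $\mathbb F(\ell)$ has transcendence degree at most $d-e$ over $\mathbb F$. Its degree over $\mathbb R$ is then at most $d$, a contradiction. ∎

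**1) Intervals:** Let $g(y)$ be the maximum of $H$ on $\{p\in S(\theta):\pi(p)=y\}$, or $-\infty$ if that set is empty. By o-minimality there is a finite set $E\subset[0,1]$, containing 0 and 1, with the following property. On each component of $[0,1]\setminus E$, either $g=-\infty$, or $g$ is $C^1$ and $g'$ has constant sign.

That sign cannot be zero. If $g$ were constant on a compact interval $J$ of positive length, entropy would have infinitely many maximizers on $S(\theta)\cap\pi^{-1}(J)$.

**Proposition 3:** *For rational $\alpha<\beta$ with $[\alpha,\beta]\subseteq[0,1]\setminus E$, the degree of belief $\Pr^w_\infty(\psi(c)\mid\theta\wedge\|\psi\|\in[\alpha,\beta])$ is undefined, or $\alpha$, or $\beta$.*

*Proof.* Let $\theta'$ be the conditioning sentence. Then

$$S(\theta)\cap\{\alpha<\pi<\beta\}\ \subseteq\ S(\theta')\ \subseteq\ S(\theta)\cap\{\alpha\le\pi\le\beta\}.$$

If $g=-\infty$ on $[\alpha,\beta]$, then $\theta'$ is inconsistent. If $g$ is increasing there, continuity shows that the maximum entropy on $S(\theta')$ is $g(\beta)$. It is attained only where $\pi=\beta$, so Lemma 2 gives the answer $\beta$. If $g$ is decreasing, the answer is $\alpha$. ∎

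**2) Sampling:** Let $Q$ be a predicate outside the vocabulary of $\theta$ and $\psi$, and let

$$KB_\alpha=\big(\|\psi\mid Q\|\approx\alpha\ \wedge\ \|Q\|\approx\beta\big).$$

When $\psi$ is a predicate and there is no postulate, random propensities believes $\psi(c)$ to degree $\alpha$ (BGHK92, Proposition 5).

**Proposition 4:** *For each rational $\beta\in(0,1)$, at most $3|E|$ rationals $\alpha\in(0,1)$ satisfy $\Pr^w_\infty(\psi(c)\mid\theta\wedge KB_\alpha)=\alpha$.*

*Proof.* The interval $I_\alpha=[\alpha\beta,\,1-\beta+\alpha\beta]$ has $\alpha$ in its interior. On it define

$$G_\alpha(y)=y\,h\Big(\frac{\alpha\beta}y\Big)+(1-y)\,h\Big(\frac{(1-\alpha)\beta}{1-y}\Big).$$

In the interior,

$$G_\alpha'(y)=\log\frac y{y-\alpha\beta}-\log\frac{1-y}{1-y-(1-\alpha)\beta}.$$

This derivative is strictly decreasing in $y$, vanishes at $y=\alpha$, and is strictly increasing in $\alpha$.

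A point of $S(\theta\wedge KB_\alpha)$ with $\pi=y$ has $y\in I_\alpha$. By the chain rule its entropy is at most $g(y)+G_\alpha(y)$. When $y$ is interior and $g(y)$ is finite, this bound is attained. To see this, take weighted worlds of $\theta$ approaching a point that attains $g(y)$. Split each individual into a $Q$ part and a $\neg Q$ part, using one ratio within $\psi$ and one outside it, so that $KB_\alpha$ holds exactly.

Let $Y_\alpha=\pi(M(\theta\wedge KB_\alpha))$. We have shown that

$$g(y)+G_\alpha(y)\ge g(z)+G_\alpha(z)\qquad(y\in Y_\alpha,\ z\in\operatorname{int}I_\alpha).\tag{2}$$

We claim that $\alpha<\alpha'$, $y\in Y_\alpha$ and $y'\in Y_{\alpha'}$ imply $y\le y'$. Otherwise $y'\in\operatorname{int}I_\alpha$ and $y\in\operatorname{int}I_{\alpha'}$. Adding the two instances of (2) gives

$$G_\alpha(y)-G_\alpha(y')\ge G_{\alpha'}(y)-G_{\alpha'}(y'),$$

which contradicts $G'_\alpha<G'_{\alpha'}$ on $(y',y)$.

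Call $\alpha$ *good* if the degree of belief equals $\alpha$. For good $\alpha$, the convex hull $[y_-,y_+]$ of $Y_\alpha$ contains $\alpha$, by Lemma 2. This hull must meet $E$. If it did not, $g'$ would have one sign throughout it. A positive sign would make $g+G_\alpha$ increase just to the right of $y_-\le\alpha$, contradicting (2). A negative sign gives the same contradiction at $y_+$.

Finally, suppose a point $e\in E$ lies in the hulls of three good values. By the claim, the middle hull is $\{e\}$, so the middle value is $e$. Hence $e$ lies in at most three such hulls. ∎

### 4.3 The Limits of Random Structures

Random structures has the opposite weakness. It weighs regions by volume, and volumes cannot vary sharply enough with the tolerance to push belief to the end of every interval. Again we use two published results.

- The integral of a bounded semialgebraic function of bounded support, over some of its variables, is a polynomial in globally subanalytic functions and logarithms of positive globally subanalytic functions (CLR00; CM11, Theorem 1.3).
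- Let $A(y,\tau)$ be globally subanalytic. Every open interval contains a compact interval $J$ of positive length on which, for small $\tau>0$, either $A=0$ or $A=\tau^r u(y,\tau^{1/q})$. Here $r$ is rational, $q$ is a positive integer, and $u$ is analytic and nonvanishing near $J\times\{0\}$. This is the preparation theorem (LR97; CM11, Theorem 2.4) on a cell adjacent to $\tau=0$.

**Proposition 5:** *For every $\theta$ and $\psi$, each nonempty open subinterval of $(0,1)$ contains a nonempty open interval $J_0$ with the following property. For rational $\alpha<\beta$ in $J_0$, the degree of belief $\Pr^s_\infty(\psi(c)\mid\theta\wedge\|\psi\|\in[\alpha,\beta])$ is undefined or lies strictly between $\alpha$ and $\beta$.*

*Proof.* If $\pi$ is constant on $\Delta_F$, it is 0 or 1, so such cases can be ignored. In any other case, use as coordinates on $\Delta_F$ the weights of all atoms except one that falsifies $\psi$. An integer change of coordinates of determinant one makes $y=\pi(p)$ a coordinate.

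Let $\rho_\sigma(y,\tau)$ be the integral of $\mathbf 1_{T_\sigma}\prod_{c'}p_{\kappa(c')}$ over the remaining coordinates, where $c'$ ranges over the constants of $\theta$. Let $\rho_d$ be the sum of the $\rho_\sigma$ with $|F|=d$.

All count vectors are equally likely, and bounded semialgebraic sets are Jordan measurable. So at fixed $\tau$, the worlds with $d$ nonempty atoms that satisfy the conditioning sentence have total probability

$$C_N\,N^{d-1}\Big(\int_{\alpha-\tau}^{\beta+\tau}\rho_d(y,\tau)\,dy+o(1)\Big),\tag{3}$$

where $C_N$ does not depend on $d$. Requiring $\psi(c)$ as well inserts a factor $y$ in the integral.

By the two quoted results, there is a compact subinterval $J$ of the given interval on which each $\rho_d$ is, for small $\tau$, a finite sum

$$\tau^{-r}\sum_j u_j(y,\tau^{1/q})\,|\log\tau|^j,$$

with the $u_j$ analytic near $J\times\{0\}$. Expand the $u_j$ in their second variable. If all coefficients vanish identically, then $\rho_d=0$ on $J$ for small $\tau$.

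Otherwise take the lowest power whose coefficient is not identically zero for some $j$, and the largest such $j$. Shrink $J$ so that this coefficient $\gamma_d$ has no zero. Then, uniformly on $J$,

$$\rho_d(y,\tau)=\tau^{\lambda}|\log\tau|^{j}\,\big(\gamma_d(y)+o(1)\big)\qquad(\tau\to0)$$

for some $\lambda$. The function $\gamma_d$ is continuous, and it is positive because $\rho_d\ge0$. Do this for each $d$ in turn, and let $J_0$ be the interior of the final $J$.

If $\rho_d$ vanishes, Lemma 1(b) shows that for small $\tau$ there is no world of $\theta$ at all with $d$ nonempty atoms and $\pi\in J_0$. If this happens for every $d$, the degree of belief is undefined. Otherwise the largest remaining $d$ dominates in (3), and the degree of belief is

$$\frac{\int_\alpha^\beta y\,\gamma_d(y)\,dy}{\int_\alpha^\beta\gamma_d(y)\,dy}\in(\alpha,\beta).\qquad∎$$

*Proof of the theorem.* Section 3 gives the two simulations. For the rest, take $\Phi=\{P\}$, the query $P(c)$, and the knowledge base $\|P\|\in[\alpha,\beta]$ with $0<\alpha<\beta<\frac12$. Random worlds answers $\beta$, and the other two methods answer $(\alpha+\beta)/2$.

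By Proposition 3, random worlds simulates neither of the others. By Proposition 5, random structures does not simulate random worlds. It cannot simulate random propensities either, since Proposition 2 and transitivity would then let it simulate random worlds. ∎

## 5 Understanding the Costs

How close can random worlds come to the midpoint? Define the *error* of a consistent $\theta$ and a formula $\psi$ to be the supremum of

$$\Big|\Pr\nolimits^w_\infty\big(\psi(c)\mid\theta\wedge\|\psi\|\in[\alpha,\beta]\big)-\frac{\alpha+\beta}2\Big|$$

over the rational $0\le\alpha<\beta\le1$ for which the degree of belief exists.

**Proposition 6:** *Every consistent postulate of size $L$ has error at least $2^{-2^{O(L)}}$, for every $\psi$. Conversely, for each $k\ge1$ some postulate of size $O(k)$ has error at most $1/(2R)$, where $R=2^{2^k}-1$ and $\psi$ is a predicate. For that postulate, the degree of belief exists whenever $\beta-\alpha>1/R$ and neither endpoint is a multiple of $1/R$.*

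*Proof.* We first count the points of $M(\theta)$, using two published bounds.

- A formula over the real field with two quantifier blocks, $n$ variables and $s\ge2$ polynomials of degree at most $d$ has a quantifier-free equivalent whose polynomials have number and degree at most $(sd)^{n^{O(1)}}$ (Ren92).
- The common zero set in $\mathbb R^n$ of polynomials of degree at most $D$ in $u_1,\dots,u_n,e^{u_1},\dots,e^{u_n}$ has at most $(2D)^{O(n^2)}$ connected components (Kho91).

Taking a closure needs two quantifier blocks. By Lemma 1(a), $S(\theta)$ therefore has a quantifier-free description in which the number of polynomials, their degrees and their number of sign patterns are all $2^{2^{O(L)}}$.

Fix the support $F$ and the sign pattern of some maximizer, and substitute $p_a=e^{u_a}$ for $a\in F$. Let $Z\subseteq\mathbb R^F$ be defined by the polynomials that vanish in this pattern, together with $-\sum_a u_ae^{u_a}=H^*$, the maximum entropy.

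Near a maximizer with this support and pattern, every point of $Z$ has the same pattern and so is also a maximizer. By Lemma 3, each such maximizer is an isolated point of $Z$. Summing the component bound over supports and patterns gives $|M(\theta)|\le2^{2^{O(L)}}$.

Let $\pi$ take $m$ values on $M(\theta)$. They leave a gap in $[0,1]$ of length at least $1/(m+1)$, with one of the values, say $y$, at an end. Choose $[\alpha,\beta]$ to be a neighborhood of $y$ in $[0,1]$ that contains none of the other values, reaches almost across the gap, and extends arbitrarily little on the other side.

The maximizers with $\pi=y$ survive this constraint and the others do not. By Lemma 2, the degree of belief is $y$. So the error is at least $1/(2m+2)$.

For the converse, take predicates $B_1,\dots,B_k,P$ and $\psi=P$. Read the $B_i$ as the binary digits of a *cell* number. Let $\mathit{same}(x,y)$ say that two individuals are in the same cell, and let $\mathit{last}(x)$ say that all digits are 1. The successor relation modulo $2^k$ is

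$$\mathit{next}(x,y)=\big(B_1(x)\oplus B_1(y)\big)\wedge\bigwedge_{i<k}\Big[\big(B_{i+1}(x)\oplus B_{i+1}(y)\big)\Leftrightarrow\big(B_i(x)\wedge\neg B_i(y)\big)\Big].$$

Let $\theta$ be the conjunction of

- $\forall x\,\exists y\ \mathit{next}(x,y)$,
- $\forall x\forall y\,\big(\mathit{next}(x,y)\wedge\neg\mathit{last}(x)\Rightarrow\|\mathit{same}(z,y)\|_z\approx2\,\|\mathit{same}(z,x)\|_z\big)$,
- $\forall x\forall y\,\big(\mathit{same}(x,y)\Rightarrow(P(x)\Leftrightarrow P(y))\big)$.

This sentence is consistent and has size $O(k)$. In its models every cell is nonempty, and cell $j$ has proportion $2^j/R+O_k(\tau)$. Given the cells, $P$ is a uniformly random union of them. So $\|P\|=i/R+O_k(\tau)$, with $i$ uniform on $\{0,\dots,R\}$.

For small $\tau$ and any choice of cells, the interval constraint admits every $i$ with $\alpha<i/R<\beta$, and none with $i/R\notin[\alpha,\beta]$. The admitted values of $i$ are thus consecutive. If there are any, the average of $i/R$ over them is within $1/(2R)$ of the midpoint.

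When $\beta-\alpha>1/R$ and neither endpoint is a multiple of $1/R$, the admitted set is nonempty and does not depend on the cells. The limit then exists. ∎

Two elementary calculations show what happens just outside our language.

**One function symbol:** Proposition 3 fails once a single unary function $f$ is allowed, even without equality. Consider

$$\forall x\,\big[(P(x)\Leftrightarrow P(f(x)))\wedge(Q(x)\Leftrightarrow Q(f(x)))\big].$$

It has $N!\prod_a n_a^{n_a}/n_a!$ models with atom counts $n_a$. These are the weights of Shtarkov's universal code (Sht87). Put $b(n)=n^ne^{-n}/n!\sim(2\pi n)^{-1/2}$, with $\pi$ now the usual constant. The probability that $|P|=r$ is proportional to $v(r)\,v(N-r)$, where

$$v(r)=\sum_{j=0}^r b(j)\,b(r-j)\longrightarrow\frac1{2\pi}\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\frac12.$$

So $\|P\|$ is asymptotically uniform, and random worlds gives the midpoint of every interval.

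**A growing vocabulary:** Add $k$ unmentioned predicates to a fixed nonempty $\Phi$. Random structures then gives an interpretation of $\Phi$ probability proportional to $\prod_a\prod_{j<n_a}(1+j/2^k)$. The ratio of the largest to the smallest of these probabilities lies between

$$\Big(1+\frac N{2^{k+1}+N}\Big)^{\lfloor N/2\rfloor}\quad\text{and}\quad e^{N^2/2^{k+1}}.$$

The lower bound compares one full atom with two half-full ones. So the prior is uniform up to a factor $1+o(1)$ exactly when $k-2\log_2N\to\infty$. In this sense the constant 3 of (BGHK92) can be lowered to the birthday value 2, and no further.

Our lower bounds depend on Lemma 1, which uses both approximate comparison and the absence of equality. With exact comparisons or with equality, the integrality of the counts can matter, and we leave those languages open. In the language studied here, the disagreement about Ann can be attributed to tacit background knowledge in only one direction. An agent using random propensities can be given a vocabulary and a postulate that make it reason like either of the others, and neither of them can be made to reason like any method but its own.

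## References

(AR26) C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

(Ax71) J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

(BGHK92) F. Bacchus, A. Grove, J. Y. Halpern, and D. Koller. From statistics to beliefs. *Proceedings of AAAI-92*, 602–608, 1992.

(BGHK96) F. Bacchus, A. Grove, J. Y. Halpern, and D. Koller. From statistical knowledge bases to degrees of belief. *Artificial Intelligence*, 87:75–143, 1996.

(Car52) R. Carnap. Meaning postulates. *Philosophical Studies*, 3:65–73, 1952.

(CLR00) G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics*, 44:884–888, 2000.

(CM11) R. Cluckers and D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Mathematical Journal*, 156:311–348, 2011. arXiv:0911.4373.

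(Dia88) P. Diaconis. *Group Representations in Probability and Statistics.* IMS, 1988.

(Dri98) L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

(GHK94) A. J. Grove, J. Y. Halpern, and D. Koller. Random worlds and maximum entropy. *Journal of A.I. Research*, 2:33–88, 1994.

(HK04) J. Y. Halpern and D. Koller. Representation dependence in probabilistic inference. *Journal of A.I. Research*, 21:319–356, 2004.

(KH96) D. Koller and J. Y. Halpern. Irrelevance and conditioning in first-order probabilistic logic. *Proceedings of AAAI-96*, 1996.

(Kho91) A. G. Khovanskii. *Fewnomials.* American Mathematical Society, 1991.

(LR97) J.-M. Lion and J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Annales de l'Institut Fourier*, 47:859–884, 1997.

(Oku26) A. Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.

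(PR93) R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 316:573–577, 1993.

(PV89) J. B. Paris and A. Vencovská. On the applicability of maximum entropy to inexact reasoning. *International Journal of Approximate Reasoning*, 3:1–34, 1989.

(Ren92) J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I–III. *Journal of Symbolic Computation*, 13:255–352, 1992.

(Sht87) Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

(Wil96) A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9:1051–1094, 1996.
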